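# Weak Solvability without Arithmetization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osherson, Stob and Weinstein exhibited a class of models in which a computable scientist can discover a definition of a target concept up to equivalence, although no computable scientist can always settle on one correct formula. Their proof runs an effective construction against each machine and defines the outcome in arithmetic. We give a short proof that needs neither step, and that applies to any countable family of scientists. The same tools yield their theorems on the existence and nonexistence of universal scientists.

## 1 Introduction

A scientist who seeks a first-order definition of a concept may be required to settle on a single formula. Alternatively, he may be allowed to reword his conjecture forever, provided that its meaning settles. Osherson, Stob and Weinstein [8] call these achievements *solving* and *weakly solving* a class of models. Their report culminates in the theorem that the two differ for computable scientists [8, Theorem 30], which we take as its main result. Their proof, the only one known to us, constructs a set by stages against each machine. It forms one or two models according to whether the construction stalls, and then supplies the weak solver with arithmetical definitions of the constructed sets. The construction is kept effective so that these definitions can be computed.

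We show here that the weak solver need know nothing about the machines being defeated. There is a simple family of models on which *every* scientist fails somewhere, although one fixed formula defines the concept in each model up to a single point. For each machine we pick any model on which it fails, and label that model with the machine's number. The weak solver repairs the fixed formula from its data and makes the repair conditional on the label. The repair then has no effect in the other chosen models, and this is all that weak solvability demands. Since the report does not itself designate a main result, we also prove its two other principal theorems on discovery in the limit [8, Theorems 15 and 18].

Several ingredients are borrowed. The labels, the formula $\exists y\,Rxy$, and the comparison of two models that differ at one point all occur in [8]. So does the repair of a conjecture from data, which goes back to the theory of function learning (see [1, 3]). Our appeal to Baire's theorem is a form of the locking argument of Blum and Blum [2], whose topological reading is well known (see [5, 7]). What we add is the arbitrary choice of counterexamples, the conditional repair that permits it, and a parametrization of the models that reduces unsolvability to a few lines.

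## 2 Discovering definitions in the limit

### 2.1 Overview

Section 2.2 recalls the paradigm of [8]. Section 2.3 describes the family of models just mentioned and shows that no scientist solves it. The theorems follow in Section 3. No result of [8] is assumed.

### 2.2 Paradigm

#### 2.2.1 Language and models

Let $\mathcal L$ be a countable, effectively presented first-order language with identity, variables $v_0,v_1,\ldots$, and a unary predicate $C$. Let $\mathcal L(x)$ consist of the $C$-free formulas whose sole free variable is $x$. For $\varphi\in\mathcal L(x)$, we write $\delta_\varphi$ for $\forall x(Cx\leftrightarrow\varphi)$, and call $\varphi$ *correct* in a model $\mathcal S$ if $\mathcal S\models\delta_\varphi$. All models are countable. An assignment to $\mathcal S$ is *complete* if it maps the variables onto the domain $|\mathcal S|$.

#### 2.2.2 Data

An *environment for $\mathcal S$ via* a complete assignment $g$ is an $\omega$-sequence that lists exactly the atomic and negated atomic formulas true in $\mathcal S$ under $g$. The first $m$ entries of a sequence $e$ are denoted by $e[m]$.

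Fix an effective list $\alpha_0,\alpha_1,\ldots$ of the atomic formulas. For any assignment $g$ to $\mathcal S$, let $e(\mathcal S,g)$ be the sequence whose $j$th entry is whichever of $\alpha_j,\neg\alpha_j$ is true under $g$. If $g$ is complete, this is an environment for $\mathcal S$.

#### 2.2.3 Scientists and success

A *scientist* is a function, possibly partial or uncomputable, from finite sequences of atomic and negated atomic formulas to $\mathcal L(x)$. Scientist $\Psi$ *converges* to $\varphi$ on $e$ if $\Psi(e[m])=\varphi$ for all large $m$.

(1) DEFINITION: Let $\Psi$ be a scientist and $\mathcal K$ a class of models.

(a) $\Psi$ *solves* $\mathcal S$ if on each environment for $\mathcal S$ it converges to a formula correct in $\mathcal S$. It *solves* $\mathcal K$ if it solves each member of $\mathcal K$, and $\mathcal K$ is then called *solvable*.

(b) $\Psi$ *weakly solves* $\mathcal K$ if for each $\mathcal S\in\mathcal K$ and each environment $e$ for $\mathcal S$ there is $\varphi$, correct in $\mathcal S$, such that for all large $m$ the sentence $\forall x(\Psi(e[m])\leftrightarrow\varphi)$ is true in every member of $\mathcal K$.

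In [8] the last sentence is required to follow from the theory of $\mathcal K$, which is the same condition.

### 2.3 An example of unsolvability

For a nonempty set $A$, give $A^\omega$ the product of the discrete topologies. Let $[p]$ be the set of members of $A^\omega$ that extend the finite sequence $p$. We use this case of Baire's category theorem.

(2) LEMMA: If closed sets $F_0,F_1,\ldots$ cover $A^\omega$, then one of them includes some $[p]$.

*Proof:* Suppose not, and let $p_0$ be empty. Given $p_k$, take a point of $[p_k]-F_k$. Since $F_k$ is closed, this point has an initial segment $p_{k+1}$, longer than $p_k$, with $[p_{k+1}]\cap F_k=\emptyset$. The union of the $p_k$ lies in no $F_k$, a contradiction. ■

Theorem 30 of [8] is stated for the vocabulary $\{0,1,a,\oplus,\otimes,C\}$, where $0,1,a$ are constants and $\oplus,\otimes$ are binary function symbols. Theorem 18 is stated for $\{R,a,0,S,C\}$, where $R$ is a binary relation symbol and $S$ is a unary function symbol. The rest of this section applies to either vocabulary. In the first, $Rxy$ abbreviates $x\otimes y=1$. The numeral $\underline n$ is $0\oplus1\oplus\cdots\oplus1$ or $S\cdots S0$, as appropriate.

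(3) DEFINITION: Let $i\in\omega$ and $h:\omega\to\omega\cup\{\infty\}$. Put
$$\mathbf r_h=\{(k,h(k))\mid 0<h(k)<\infty\},\qquad \mathbf c_h=\{k\mid h(k)\neq0\}.$$
The model $\mathcal S(i,h)$ has domain $\omega$. It interprets $a$ by $i$, $C$ by $\mathbf c_h$, and $R$ by $\mathbf r_h$ (in the first vocabulary, $\otimes$ is the characteristic function of $\mathbf r_h$). The symbols $0,1,\oplus,S$ denote zero, one, addition and successor. We write $e(i,h)$ for the environment $e(\mathcal S(i,h),g)$, where $g(v_j)=j$ for all $j$.

Thus $h(k)$ is a witness to $k$'s membership in $C$, and $\infty$ marks a member whose witness never arrives:

(4) In $\mathcal S(i,h)$, the formula $\exists y\,Rxy$ defines $\mathbf c_h-\{k\mid h(k)=\infty\}$.

For a finite sequence $p$ over $\omega$ and $N\in\omega\cup\{\infty\}$, let $p^N$ be $p$ followed by $N,0,0,\ldots$. The models $\mathcal S(i,p^0)$ and $\mathcal S(i,p^\infty)$ differ in their interpretation of $C$ and in nothing else. Hence:

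(5) No member of $\mathcal L(x)$ is correct in both $\mathcal S(i,p^0)$ and $\mathcal S(i,p^\infty)$.

(6) LEMMA: Let $\Psi$ be any scientist, and let $i\in\omega$.

(a) If $\Psi$ converges on $e(i,h)$ for every $h\in\omega^\omega$, then for some $p$ it converges to the same formula on $e(i,p^0)$ and $e(i,p^\infty)$.

(b) There is $h$, taking the value $\infty$ at most once, such that $\Psi$ does not solve $\mathcal S(i,h)$.

*Proof:* Give $\omega\cup\{\infty\}$ its usual topology, in which the integers are isolated and tend to $\infty$. Give the set of all $h$ the product topology. For fixed $k,y\in\omega$, the conditions $0<y=h(k)$ and $h(k)\ne0$ define clopen sets. Evaluating an atomic formula in $\mathcal S(i,h)$ consults only finitely many such conditions. So $e(i,h)[m]$ is a locally constant function of $h$, and each of the countably many sets
$$F(n,\varphi)=\{h\mid \Psi(e(i,h)[m])=\varphi\text{ for all }m\ge n\}$$
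is closed.

Under the hypothesis of (a), these sets cover $\omega^\omega$. By Lemma (2), one of them contains every member of $\omega^\omega$ that extends some $p$. It therefore contains $p^0,p^1,p^2,\ldots$, and also their limit $p^\infty$. This proves (a).

If $\Psi$ solves $\mathcal S(i,h)$ for every $h\in\omega^\omega$, then by (a) and (5) it fails on some $\mathcal S(i,p^\infty)$. This proves (b). ■

## 3 Theorems on the discovery of definitions

### 3.1 Weak solvability

Let the vocabulary be $\{0,1,a,\oplus,\otimes,C\}$. There are only countably many computable scientists, so the following theorem contains [8, Theorem 30].

(7) THEOREM: There is a total computable scientist $\Phi$ with the following property. For any scientists $\Psi_0,\Psi_1,\ldots$ there is a class $\mathcal K$ of models such that:

(a) $\Phi$ weakly solves $\mathcal K$;

(b) no $\Psi_i$ solves $\mathcal K$.

*Proof:* By Lemma (6)b, choose for each $i$ a function $h_i$, taking the value $\infty$ at most once, such that $\Psi_i$ does not solve $\mathcal S_i=\mathcal S(i,h_i)$. Then $\mathcal K=\{\mathcal S_i\mid i\in\omega\}$ satisfies (b). Define
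$$\Phi(\sigma)\;=\;\exists y\,Rxy\ \vee\ \bigvee\{\,a=\underline j\wedge x=\underline k\ \mid\ a=\underline j\text{ and }C\underline k\text{ both occur in }\sigma\,\},$$
omitting the last disjunction if it is empty.

Let $e$ be an environment for $\mathcal S_i$. Then $a=\underline j$ occurs in $e$ iff $j=i$, and $C\underline k$ occurs in $e$ iff $k\in\mathbf c_{h_i}$. Choose $n$ so that $e[n]$ contains $a=\underline i$, and also $C\underline k$ for the $k$, if any, with $h_i(k)=\infty$. Let $m\ge n$. In $\mathcal S_i$, the formula $\Phi(e[m])$ defines $\mathbf c_{h_i}$, by (4). In every other member of $\mathcal K$, the sentence $a=\underline i$ is false, so $\Phi(e[m])$ defines the same set as $\exists y\,Rxy$. Hence $\Phi(e[n])$ is correct in $\mathcal S_i$, and $\Phi(e[m])$ is equivalent to it throughout $\mathcal K$. This proves (a). ■

### 3.2 Nonuniversality

Lemma (6) also gives [8, Theorem 18]. As in the original proof, we extract an arithmetical definition of a nonarithmetical set. Our lemma replaces the "$i$-good" sequences used there, together with the two lemmas about them. Let the vocabulary be $\{R,a,0,S,C\}$.

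(8) DEFINITION: Fix a nonarithmetical set $Z\subseteq\omega$. The class $\mathcal K_0$ consists of the models $(\omega,\mathbf r,i,0,s,\mathbf c)$, with $s$ successor and $\mathbf r\subseteq\omega^2$, such that either:

(a) $i\in Z$ and $\mathbf c$ is the first projection of $\mathbf r$; or

(b) $i\notin Z$ and $\mathbf c$ is finite.

(9) THEOREM:

(a) Some scientist solves $\mathcal K_0$, but no computable scientist does.

(b) For each computable scientist $\Psi$, some computable scientist solves a proper superset of the members of $\mathcal K_0$ that $\Psi$ solves.

*Proof of part (a).* For each $i$, a computable scientist $\Gamma_i$ solves the members of $\mathcal K_0$ in which $a$ denotes $i$. If $i\in Z$, let $\Gamma_i(\sigma)$ be $\exists y\,Rxy$. Otherwise let it be the disjunction of $x\ne x$ and the formulas $x=\underline k$ for which $C\underline k$ occurs in $\sigma$, listed once each in increasing order of $k$. The scientist that waits for a datum $a=\underline i$ and then follows $\Gamma_i$ solves $\mathcal K_0$.

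Now let $\Psi$ be any scientist that solves $\mathcal K_0$. Then:

(10) $i\in Z$ iff there are $p,\varphi$ such that $\Psi$ converges to $\varphi$ on both $e(i,p^0)$ and $e(i,p^\infty)$.

Indeed, if $i\in Z$, then $\mathcal S(i,h)\in\mathcal K_0$ for all $h\in\omega^\omega$ by (4), so Lemma (6)a applies. If $i\notin Z$, then $\mathcal S(i,p^0)$ and $\mathcal S(i,p^\infty)$ belong to $\mathcal K_0$ for every $p$, so (5) excludes a common limit.

The two environments in (10) are computable uniformly in $i$ and $p$. If $\Psi$ were computable, (10) would therefore define $Z$ arithmetically. ■

*Proof of part (b).* By (a), $\Psi$ fails on some member of $\mathcal K_0$, in which $a$ denotes $i$, say. Follow $\Gamma_i$ on data containing $a=\underline i$, and follow $\Psi$ on all other data. The resulting computable scientist solves every member of $\mathcal K_0$ in which $a$ denotes $i$, and behaves like $\Psi$ on the rest. ■

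### 3.3 A universal scientist

We turn to [8, Theorem 15], whose proof is referred there to [9]. The plan below is the familiar one of locking, compactness and search (compare [6, 9]), and we claim no novelty for it. The only saving is in the locking step, where we apply Lemma (2) directly to assignments.

Let $\mathcal L$ be any language as in Section 2.2.1. Let $\mathrm{MOD}(T)$ be the class of models of $T$, and let $T_i$ be the set of sentences enumerated by the $i$th Turing machine. We use three standard facts (see [4]):

- Every satisfiable set of formulas is satisfiable in a countable model (Löwenheim–Skolem).
- Every consequence of a set of formulas follows from a finite subset (compactness).
- The consequences of $T_i$ can be effectively enumerated, uniformly in $i$ (completeness).

(11) THEOREM: There is a computable function $f$ such that, whenever $\mathrm{MOD}(T_i)$ is solvable, the scientist $\sigma\mapsto f(i,\sigma)$ solves it.

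A formula is *universal* if it has the form $\forall\bar y\,\chi$ with $\chi$ quantifier-free. It may contain $C$ and free variables. Call $(\pi,\varphi)$ a *certificate* over $T$ if $\pi$ is universal, $\varphi\in\mathcal L(x)$, and $T\models\pi\to\delta_\varphi$.

(12) LEMMA: Suppose that $\Psi$ solves $\mathrm{MOD}(T)$, that $\mathcal S\models T$, and that $g$ is a complete assignment to $\mathcal S$. Then $\mathcal S\models\pi[g]$ for some certificate $(\pi,\varphi)$ over $T$.

*Proof of the lemma:* Identify assignments to $\mathcal S$ with members of $|\mathcal S|^\omega$. This space is covered by the countably many sets
$$\{h\mid\Psi(e(\mathcal S,h)[m])=\varphi\text{ for all }m\ge n\}\qquad\text{and}\qquad\{h\mid s\notin\mathit{range}(h)\},$$
where $n\in\omega$, $\varphi\in\mathcal L(x)$ and $s\in|\mathcal S|$. Those of the first kind are closed because $e(\mathcal S,h)[m]$ depends on finitely many values of $h$. Those of the second kind are closed and include no $[p]$. So by Lemma (2), a set of the first kind, given by $n$ and $\varphi$, includes some $[p]$. Let $p$ have length $k$. Let $\Pi$ be the set of universal formulas, with free variables among $v_0,\ldots,v_{k-1}$, that $p$ satisfies in $\mathcal S$.

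Suppose that $\mathcal U\in\mathrm{MOD}(T)$ and that the $k$-tuple $q$ satisfies $\Pi$ in $\mathcal U$. Extend $q$ to a complete assignment $g'$. Given $m>n$, let $\chi$ be the conjunction of $e(\mathcal U,g')[m]$, and let $\bar y$ list its variables other than $v_0,\ldots,v_{k-1}$. The formula $\forall\bar y\,\neg\chi$ is false of $q$, so it is not in $\Pi$. Hence some $h\in[p]$ satisfies $\chi$ in $\mathcal S$. Then $e(\mathcal U,g')[m]=e(\mathcal S,h)[m]$, on which $\Psi$ conjectures $\varphi$. Thus $\Psi$ converges to $\varphi$ on an environment for $\mathcal U$, and so $\mathcal U\models\delta_\varphi$.

By Löwenheim–Skolem, $T\cup\Pi\models\delta_\varphi$. Since $\Pi$ is closed under conjunction up to equivalence, compactness gives a certificate $(\pi,\varphi)$ with $\pi\in\Pi$. Finally, replace each free $v_j$ in $\pi$ by a variable that $g$ maps to $p(j)$, renaming bound variables as needed. The result is a certificate whose first component is true under $g$. ■

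*Proof of the theorem:* Say that $\sigma$ *refutes* $\forall\bar y\,\chi(\bar y)$ if, for some tuple $\bar u$ of variables occurring in $\sigma$, the formula $\chi(\bar u)$ is truth-functionally inconsistent with $\sigma$. This relation is decidable. To compute $f(i,\sigma)$, run a uniform enumeration of the certificates over $T_i$ for $\mathit{length}(\sigma)$ steps. Take the first certificate $(\pi,\varphi)$ listed such that $\sigma$ does not refute $\pi$, and output $\varphi$. If there is none, output $x\ne x$.

Suppose that $\mathrm{MOD}(T_i)$ is solvable, and let $e$ be an environment for $\mathcal S\models T_i$ via $g$. A universal formula true under $g$ is refuted by no $e[m]$. One that is false under $g$ has a false instance $\chi(\bar u)$, because $g$ is complete. It is then refuted by every $e[m]$ long enough to mention $\bar u$ and to decide the atomic subformulas of $\chi(\bar u)$.

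By Lemma (12), there is a first certificate $(\pi,\varphi)$ in the enumeration with $\mathcal S\models\pi[g]$. Its finitely many predecessors are all eventually refuted, so $f(i,e[m])=\varphi$ for all large $m$. Since $T_i\models\pi\to\delta_\varphi$, the formula $\varphi$ is correct in $\mathcal S$. ■

## 4 Concluding remarks

The witness constructed in [8] for Theorem 30 consists of expansions of standard arithmetic, in which multiplication serves to define the outcome of each diagonal construction. The theorem does not require $\otimes$ to be multiplication. We have used it instead to store witnesses to membership in $C$, so each model carries the information needed to define its concept, up to one point. This is why the choice of the models $\mathcal S_i$ need not be effective, and why the scientists $\Psi_i$ need not be computable.

The example also bears on Open Question 35(a) of [8]. A scientist *BC-solves* a class if, in each environment for each member, all but finitely many of its conjectures are correct in that member. Consider the nonelementary class of all $\mathcal S(0,h)$ in which $h$ takes the value $\infty$ at most once. By (4), the computable scientist $\Phi$ of Theorem (7) BC-solves this class. By Lemma (6)b, no scientist solves it. Among nonelementary classes, therefore, BC-solvability is strictly weaker than solvability.
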